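# Friend or Foe, Backwards in Time: A Short Proof of Community Detection by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Becchetti, Clementi, Natale, Pasquale, Raghavendra and Trevisan showed that a population protocol based on pairwise averaging detects the communities of a regular graph made of two expanders joined by a sparse cut. Apart from a few outliers, nodes get close binary labels when they share a community and distant labels when they do not.

We give a short proof of this result, for the same protocol with the same parameters. We write the value of a node as a weighted sum of the initial random signs and follow the weights backwards in time. One contraction estimate and one count of the weight that crosses the cut replace both the double induction and the time-window argument of the original analysis. The proof also shows that there are no outliers, and it tolerates denser cuts.

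**Keywords:** Community Detection, Population Protocols, Averaging Process, Anti-concentration.

## 1 Introduction

### 1.1 The model and the problem

In a random population protocol, anonymous agents sit on the nodes of a graph $G=(V,E)$. Each round selects an edge uniformly and independently at random, and only its two endpoints communicate. There is no global clock, so a node can measure time only by counting its own activations.

Suppose that $V$ splits into two communities. Becchetti et al. [2] ask for labels from which any two nodes can tell whether they are on the same side. We recall their definitions, writing $\Delta$ for the Hamming distance.

**Definition 1** (Community sensitive labeling). Let $0\le c_1<c_2\le 1$. Labels $h_u\in\{-1,1\}^m$ form a *$\delta$-community sensitive labeling* of a partition $(V_1,V_2)$ if, after at most $\delta|V|$ nodes are discarded,

- $\Delta(h_u,h_v)\le c_1m$ whenever $u,v$ lie in the same part, and
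- $\Delta(h_u,h_v)\ge c_2m$ whenever they lie in different parts.

**Definition 2** (Clustered regular graphs). For integers $1\le b<d<n$, an *$(n,d,b)$-clustered regular graph* is a $d$-regular graph whose nodes are split into sets $V_1,V_2$ of size $n/2$, so that each node has exactly $b$ neighbors on the other side.

### 1.2 Our contribution

The main theorem of [2] (Theorem 4 there) concerns clustered regular graphs whose transition matrix has third eigenvalue at most $1/2$. It says that, if the cut is sparse enough, protocol $\mathrm{CSL}(10\log n,\,10\varepsilon^{-1}\log n)$ computes with high probability a labeling with
$$c_1=4\varepsilon,\qquad c_2=1/6,\qquad \delta=\sqrt\varepsilon .$$
We prove this conclusion, with $\delta=0$, whenever
$$\varepsilon\gg \frac{b\log n}{d}+\frac1{\sqrt n}. \tag{1}$$
Here $f\gg g$ means $f\ge Cg$ for a large enough absolute constant $C$.

The sparsity hypothesis takes several forms in [2]. The result is announced in Section 1.2 for $d\varepsilon^2/\log^2n\gg b$, and it is proved, through Lemmas 9 and 12, for $d\varepsilon^4/\log^2 n\gg b$. Since $b/d>1/n$, each of these implies (1), so we recover both versions in full.

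The displayed statement of Theorem 4 has the weaker hypothesis $d\varepsilon/\log n\gg b$. We prove that version too, except in the range $\varepsilon=O(n^{-1/2})$, where we obtain $c_1=O(n^{-1/2})$ in place of $4\varepsilon$. The argument of [2] does not reach this range either. In particular, its Lemma 13 needs $\varepsilon=\Omega(n^{-1/2})$, because the initial values in a community can sum to zero with probability $\Theta(n^{-1/2})$.

The original proof follows the state forward in time. It bounds a second moment by a double induction, extends the bound to a window of rounds, shows that most nodes stay accurate throughout the window, and then counts the nodes that fail too often. Our proof needs none of these steps. It fixes one node and bounds the expected norm of one vector. The only outside results it uses are Chernoff bounds and Erdős's Littlewood–Offord inequality.

## 2 Related work

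**Community detection by averaging.** Synchronous averaging was analyzed in [3]. The asynchronous protocol studied here comes from [2]. Its extended version [4] keeps the second-moment and time-window approach for cuts with $b/d=o(1/\log^2n)$, and it introduces a different labeling rule for denser cuts. We know of no proof of the theorem other than those in [2, 4].

**Other asynchronous protocols.** Mallmann-Trenn, Musco and Musco [9] obtain exact recovery in stochastic block models from a distributed version of Oja's algorithm. Their protocol has a different update rule and assumes that nodes begin and end its phases simultaneously. Their analysis therefore does not give the theorem considered here.

**Sources of the techniques.** The representation of a value by weights that evolve backwards in time is a standard duality for the averaging process; see Aldous and Lanoue [1]. Elboim, Peres and Peretz [7] apply it to independent initial values, using a supermartingale that is cut off once the norm of the weights is small. Lemma 6 has a cutoff of a similar kind, set by the component along the cut. The one-step identity in its proof is standard in the analysis of gossip [5].

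Anti-concentration is a familiar way to show that a threshold function is stable under small changes of its weights; see, for example, [6]. Two steps are adapted from [2]: the amplification in Lemma 5 (their Theorem 5) and the expansion of the norm in (6) (their Claim 7). We prove both below.

## 3 The averaging-based population protocol

The protocol of [2] is built from the following procedure, which gives each node one bit. The value of $\operatorname{sgn}(0)\in\{-1,1\}$ may be fixed arbitrarily.

> **Averaging$(T)$**, at node $u$
>
> 1. Start from an independent uniform value $x_u\in\{-1,1\}$.
> 2. When an edge $\{u,v\}$ is selected, replace both $x_u$ and $x_v$ by $(x_u+x_v)/2$.
> 3. Just after the $T$-th update of $x_u$, set $h_u=\operatorname{sgn}(x_u)$. Keep averaging afterwards, but never change $h_u$.

Protocol $\mathrm{CSL}(T,m)$ maintains $m$ copies of this procedure, each with its own values and counters. In each round the two active nodes choose a common uniform index $j\in\{1,\dots,m\}$ and perform a step of copy $j$. The label of a node consists of its $m$ bits.

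## 4 Protocol analysis and the main result

Let $P$ be the transition matrix of the random walk on $G$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n$.

**Definition 3** (Good inner expansion). A clustered regular graph has *good inner expansion* if $\lambda_3\le1/2$.

### 4.1 The main theorem and an overview of the analysis

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $G$ be an $(n,d,b)$-clustered regular graph with good inner expansion. Let $T\ge10\ln n$ and $m\ge10\varepsilon^{-1}\ln n$ be integers, where*
$$C\left(\frac{bT}{d}+\frac1{\sqrt n}\right)\le\varepsilon<\frac1{24}.$$
*Then, with probability at least $1-n^{-8}$, protocol $\mathrm{CSL}(T,m)$ computes a community sensitive labeling of $G$ with $c_1=4\varepsilon$, $c_2=1/6$ and $\delta=0$.*

The bound $\varepsilon<1/24$ is just the requirement $c_1<c_2$ of Definition 1. The parameters of [2] are allowed with either natural or binary logarithms. The claim in Section 1.2 about $\varepsilon=O(n^{-1/2})$ follows by applying the theorem, with the same $m$, to a large multiple of $n^{-1/2}$ in place of $\varepsilon$.

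We compare the value on which a node decides with the average of its community at a fixed late round. Both are weighted sums of the initial signs. Going backwards in time, the difference of the two weight vectors never grows in norm. It also shrinks geometrically in expectation for as long as it is large compared with its component along the cut (Lemma 6). That component comes only from weight that has crossed the cut, and there is little such weight (Lemma 7). So the two weight vectors end up close (Lemma 8), and the two sums usually have the same sign (Lemma 9).

Throughout, $\beta=b/d$, the norm is Euclidean, and the constants in $O(\cdot)$ are absolute and independent of $C$. For large $C$, the hypothesis ensures that $n\ge 6$ and $\beta<1/4$.

### 4.2 A sufficient condition for community sensitive labeling

**Lemma 5.** *Let $\varepsilon<1/24$ and $m\ge 10\varepsilon^{-1}\ln n$. Suppose that, in one run of* Averaging$(T)$*, the probability $\mathbf P(h_u\ne h_v)$ is at most $\varepsilon$ for all $u,v$ in the same community, and at least $1/3$ for all $u,v$ in different communities. Then the conclusion of Theorem 4 holds.*

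*Proof.* We may generate an execution of $\mathrm{CSL}(T,m)$ by drawing $m$ independent infinite lists of uniform edges in advance, and using the next edge of list $j$ whenever index $j$ is chosen. The bits of copy $j$ depend only on its own list and initial values. Hence $\Delta(h_u,h_v)$ is binomial with $m$ trials.

By Chernoff bounds, a pair in the same community has $\Delta>4\varepsilon m$ with probability at most $(e^3/4^4)^{\varepsilon m}$. A pair in different communities has $\Delta<m/6$ with probability at most $e^{-m/24}$. Both bounds are at most $e^{-\varepsilon m}\le n^{-10}$, and there are fewer than $n^2$ pairs. $\square$

### 4.3 The evolution of the weights: Contraction

From now on we study one run of Averaging$(T)$. Let $x\in\{-1,1\}^V$ be the initial state and $x^{(t)}$ the state after round $t$. Let $e_t$ be the edge selected in round $t$, and let $W_t$ be the matrix that averages the two coordinates of $e_t$. For $s\le t$, put
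$$M_{s,t}=W_{s+1}W_{s+2}\cdots W_t,\qquad M_{t,t}=I .$$
We have $x^{(t)}=W_t\cdots W_1x$, and each $W_s$ is symmetric. Therefore
$$\langle p,x^{(t)}\rangle=\langle M_{0,t}\,p,\;x\rangle\qquad\text{for every }p\in\mathbb R^V. \tag{2}$$
The matrices are independent of $x$. Each of them preserves nonnegativity and the sum of the entries, and increases neither the norm nor the largest entry.

Let $\chi=\mathbf 1_{V_1}-\mathbf 1_{V_2}$ and $\rho=1-\frac{12}{25n}$, and write $y_+=\max(y,0)$.

**Lemma 6** (Contraction). *Fix $t\ge0$ and a vector $z\perp\mathbf 1$, and let $z_s=M_{s,t}z$. Then*
$$\mathbf E\left[\Big(\|z_0\|-\frac5{\sqrt n}\max_{0\le s\le t}|\langle\chi,z_s\rangle|\Big)_+^2\right]\le\rho^t\|z\|^2 .$$

*Proof.* The vectors $\mathbf 1$ and $\chi$ are eigenvectors of $P$ with eigenvalues $1$ and $1-2\beta>1/2$. So all eigenvalues on their orthogonal complement are at most $1/2$. Averaging a vector $y$ along $\{v,v'\}$ lowers $\|y\|^2$ by $(y_v-y_{v'})^2/2$. Thus, for fixed $y\perp\mathbf 1$,
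$$\mathbf E\|W_sy\|^2=\|y\|^2-\frac1n\,y^{\top}(I-P)y\le\|y\|^2-\frac1{2n}\Big(\|y\|^2-\frac{\langle\chi,y\rangle^2}{n}\Big).$$
Call $y$ *rough* if $\|y\|>5|\langle\chi,y\rangle|/\sqrt n$. For rough $y$, the right-hand side is at most $\rho\|y\|^2$.

Let $\mathcal E_s$ be the event that $z_s,\dots,z_t$ are all rough. We have $z_{s-1}=W_sz_s$ and $\mathcal E_{s-1}\subseteq\mathcal E_s$, and $W_s$ is independent of $(z_s,\dots,z_t)$. Hence
$$\mathbf E\big[\|z_{s-1}\|^2\,\mathbb 1_{\mathcal E_{s-1}}\big]\le\rho\,\mathbf E\big[\|z_s\|^2\,\mathbb 1_{\mathcal E_s}\big],$$
and so $\mathbf E[\|z_0\|^2\mathbb 1_{\mathcal E_0}]\le\rho^t\|z\|^2$.

The positive part in the statement is always at most $\|z_0\|$. It vanishes outside $\mathcal E_0$, since there some $z_s$ is not rough and $\|z_0\|\le\|z_s\|\le5|\langle\chi,z_s\rangle|/\sqrt n$. $\square$

### 4.4 The evolution of the weights: Dealing with the local clock

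Fix a node $u$. By symmetry we may assume $u\in V_1$. The *clock* of $u$ is the set of rounds in which $u$ is active, and $\tau$ is the $T$-th of these rounds. Each round belongs to the clock independently with probability $2/n$. Put $N=nT$, which is twice the mean of $\tau$.

Write $q(S)=\sum_{v\in S}q_v$. For a probability vector $p$ supported on $V_1$, define its *leakage* from round $t$ by
$$L_t(p)=\max_{0\le s\le t}\,(M_{s,t}\,p)(V_2).$$

**Lemma 7** (Leakage). *Fix a probability vector $p$ supported on $V_1$. If $t\le N$ is a function of the clock of $u$, then $\mathbf E\,L_t(p)\le2\beta T$.*

*Proof.* Condition on the clock. This fixes $t$ and leaves the edges independent. The edge $e_s$ is uniform among the $d$ edges at $u$ if $u$ is active in round $s$, and uniform among the other $(n-2)d/2$ edges if not.

For $1\le s\le t$, the probability vector $q=M_{s,t}\,p$ is independent of $e_s$. Applying $W_s$ raises $q(V_2)$ only if $e_s$ crosses the cut. The increase is then at most $q_v/2$, where $v$ is the endpoint of $e_s$ in $V_1$. So the expected positive part of the change is at most $\beta/2$ if $u$ is active, and at most
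$$\sum_{v\in V_1}\frac{q_v}2\cdot\frac{b}{(n-2)d/2}\le\frac\beta{n-2}$$
if not.

Since $p(V_2)=0$, the leakage is at most the sum of these positive parts. On average, $u$ is active in $2T$ of the first $N$ rounds and inactive in $(n-2)T$ of them. Therefore $\mathbf E\,L_t(p)\le\beta T+\beta T$. $\square$

Let $\mathbf 1_u$ be the indicator vector of $u$, let $\pi_i=\frac2n\mathbf 1_{V_i}$, and put
$$w=M_{0,\tau}\mathbf 1_u,\qquad a=M_{0,N}\,\pi_1 .$$
By (2), $\langle w,x\rangle$ is the value on which $u$ decides, and $\langle a,x\rangle$ is the average value in $V_1$ after round $N$.

**Lemma 8** (Main). $\displaystyle \mathbf E\big[\|w-a\|\,\mathbb 1_{\tau\le N}\big]\le\frac{40\beta T}{\sqrt n}+O\Big(\frac1n\Big).$

*Proof.* First fix a round $1\le t\le N$. Define
$$\Lambda_t=L_t(\mathbf 1_u)+L_N(\pi_1),\qquad R_t=\Big(\|M_{0,t}\mathbf 1_u-a\|-\frac{10\Lambda_t}{\sqrt n}\Big)_+ .$$
For $0\le s\le t$, the vector $z_s=M_{s,t}\mathbf 1_u-M_{s,N}\pi_1$ is a difference of two probability vectors. Hence
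$$z_s\perp\mathbf 1,\qquad\|z_s\|^2\le2,\qquad|\langle\chi,z_s\rangle|=2|z_s(V_2)|\le2\Lambda_t .$$
The edges $e_t,\dots,e_N$ determine $z_{t-1}$, and $z_s=M_{s,t-1}z_{t-1}$ for $s\le t-1$. Lemma 6, applied to the first $t-1$ rounds, gives $\mathbf E[R_t^2\mid e_t,\dots,e_N]\le2\rho^{t-1}$. Since $\mathbf P(u\in e_t)=2/n$ and $\rho\ge1/2$,
$$\mathbf E\big[\rho^{-t}R_t^2\,\mathbb 1_{u\in e_t}\big]\le\frac8n. \tag{3}$$

Now $\tau=t$ implies $u\in e_t$. Summing (3) over $t\le N$ therefore gives $\mathbf E[\rho^{-\tau}R_\tau^2\,\mathbb 1_{\tau\le N}]\le8T$. Moreover, $\tau$ is a sum of $T$ independent geometric variables with parameter $2/n$, so
$$\mathbf E\,\rho^\tau=\Big(\frac{2\rho/n}{2\rho/n+1-\rho}\Big)^T\le1.24^{-T}.$$
By Cauchy–Schwarz, and because $1.24>e^{1/5}$ and $T\ge10\ln n$,
$$\mathbf E[R_\tau\mathbb 1_{\tau\le N}]\le\sqrt{8T\cdot1.24^{-T}}=O(e^{-T/10})=O(1/n).$$

Finally, on the event $\tau\le N$ we have $\|w-a\|\le10\Lambda_\tau/\sqrt n+R_\tau$. Lemma 7 gives $\mathbf E\,\Lambda_{\min(\tau,N)}\le4\beta T$, which completes the proof. $\square$

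### 4.5 Wrapping up: From weights to signs

We use Erdős's Littlewood–Offord inequality [8] in the following form. *If $k\ge1$ real numbers each have absolute value at least $r>0$, then their sum with independent uniform signs lies in any given open interval of length $2r$ with probability at most* $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$.

**Lemma 9** (Stability of the sign). *Fix a probability vector $p$ with all entries at most $2/n$, and any $q\in\mathbb R^V$. For uniform $x\in\{-1,1\}^V$,*
$$\mathbf P\big(\operatorname{sgn}\langle q,x\rangle\ne\operatorname{sgn}\langle p,x\rangle\big)=O\big(\sqrt n\,\|q-p\|+n^{-1/2}\big).$$

*Proof.* Call a node $v$ *heavy* if $p_v\ge1/(2n)$. The entries of $p$ sum to $1$ and are at most $2/n$, so at least $n/3$ nodes are heavy. Split $V$ into sets $A$ and $B$, each containing at least $k=\lfloor n/6\rfloor$ heavy nodes. Let $Z_A=\sum_{v\in A}(q_v-p_v)x_v$, and define $Z_B$ likewise. If the signs differ, then $|\langle p,x\rangle|\le|Z_A+Z_B|$, and so
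$$|\langle p,x\rangle|\le2|Z_A|\qquad\text{or}\qquad|\langle p,x\rangle|\le2|Z_B|. \tag{4}$$

Condition on all signs except those of $k$ heavy nodes in $B$. This fixes $Z_A$. The interval $[-2|Z_A|,2|Z_A|]$ can be covered by at most $4n|Z_A|+1$ open intervals of length $1/n$. By Erdős's inequality, the first event in (4) has conditional probability at most $(4n|Z_A|+1)/\sqrt k$. Now average, using $\mathbf E|Z_A|\le(\mathbf E Z_A^2)^{1/2}\le\|q-p\|$. The second event is symmetric. $\square$

*Proof of Theorem 4.* Let $\eta=\beta T+n^{-1/2}$, so that $\eta\le\varepsilon/C$. Let $\sigma_i=\operatorname{sgn}\langle\pi_i,x^{(N)}\rangle$. We check the two conditions of Lemma 5.

*Nodes in the same community.* For $u\in V_1$ we have $h_u=\operatorname{sgn}\langle w,x\rangle$ and $\sigma_1=\operatorname{sgn}\langle a,x\rangle$. The vectors $w$ and $a$ depend only on the edges. Like $\pi_1$, the vector $a$ is a probability vector with entries at most $2/n$. A Chernoff bound gives
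$$\mathbf P(\tau>N)=\mathbf P\big(\mathrm{Bin}(N,2/n)<T\big)\le e^{-T/4}\le n^{-2}.$$
On the event $\tau\le N$, apply Lemma 9 conditionally on the edges, and then apply Lemma 8. The same argument works for $V_2$, so
$$\mathbf P(h_u\ne\sigma_i)=O(\eta)\qquad\text{for every }u\in V_i,\ i=1,2. \tag{5}$$
Two nodes of the same community thus disagree with probability $O(\eta)$. This is at most $\varepsilon$ when $C$ is large.

*Nodes in different communities.* Since $\|a\|^2\le\|\pi_1\|^2=2/n$,
$$\|a-\pi_1\|^2\le\frac4n-2\langle a,\pi_1\rangle=\frac4n\,a(V_2)\le\frac4n\,L_N(\pi_1). \tag{6}$$
Lemma 7 then gives $\mathbf E\|a-\pi_1\|\le\sqrt{8\beta T/n}$. By Lemma 9, $\sigma_1=\operatorname{sgn}\langle\pi_1,x\rangle$ except with probability $O(\sqrt\eta)$. Likewise, $\sigma_2=\operatorname{sgn}\langle\pi_2,x\rangle$ except with probability $O(\sqrt\eta)$.

The initial averages $\langle\pi_1,x\rangle$ and $\langle\pi_2,x\rangle$ are independent and symmetric, and each is zero with probability $O(n^{-1/2})$. So their signs differ with probability at least $1/2-O(n^{-1/2})$. Together with (5), this shows that any $u\in V_1$ and $v\in V_2$ disagree with probability at least $1/2-O(\sqrt\eta)$. This is at least $1/3$ when $C$ is large.

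Lemma 5 now gives the theorem. $\square$

## 5 Future work

Lemma 9 cannot hold without its term $n^{-1/2}$, since a sum of equally weighted signs can vanish with that probability. Removing the term from Theorem 4 would therefore need finer information about the weight that crosses the cut. Another question is whether the argument extends to almost-regular graphs, where $\chi$ is only close to an eigenvector.
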